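# WHAT THE SPACINGS HISTOGRAM ESTIMATES WHEN THERE IS NO DENSITY

Claude

*Autonomous unpublished manuscript*

Kanazawa's $k$-cell histogram is built from the square roots of the sample spacings. It can be computed whether or not the data have a density, and we ask what it estimates when they do not.

First let outliers be added to a sample of size $n$ from any density $f$ on the line, with $3\le k<n$. Suppose they lie in a set of Assouad dimension less than $1/2$. Then, however many they are, the squared Hellinger error is with high probability at most a constant times the sum of $(k/n)\log(en/k)$ and the error of the best $(k-2)$-cell approximation. The constant depends only on the set. In any set of dimension $1/2$ or more, outliers can be placed so that the error is arbitrarily close to its maximum.

Next let the sample come from a distribution with both an absolutely continuous and a singular part, and let $k\to\infty$, $k/n\to0$. We give a geometric condition on the singular part that is necessary and sufficient for the histogram to converge in probability to the normalized absolutely continuous part. All discrete distributions and all Cantor distributions satisfy it.

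*Key words and phrases.* Assouad dimension, Hellinger distance, histogram, Lebesgue decomposition, robustness, spacing.

## 1. Introduction.

Suppose that some of our observations come from an unknown density $f$ on the line, and that the others, which we cannot recognize, do not. We measure the error of an estimate $g$ by $\mathrm{HD}(g,f)=\int(g^{1/2}-f^{1/2})^2$, a number between 0 and 2. A histogram that counts observations follows the whole sample and so misses $f$.

Robust estimators limit the damage according to the number of outliers. Beran (1977) used the Hellinger distance for this purpose. For histograms with $k$ free cells, the $\rho$-estimators of Baraud and Birgé (2016, 2018) have risk at most a constant times the sum of the approximation error, $(k/n)\log(en/k)$ and the proportion of outliers. The logarithm cannot be removed in general [Birgé and Massart (1998), Proposition 2]. Compton and Li (2026) obtain Hellinger guarantees of a similar kind, with further logarithms, in nearly linear time.

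None of these bounds tends to zero when the proportion of outliers stays fixed, and for unrestricted contamination this is unavoidable [see Liu and Gao (2019)]. Saha and Ramdas (2025) do obtain consistency at a fixed proportion when the contamination is discrete, by discarding repeated values. A continuous singular distribution, however, produces no repeated values.

We shall show that the histogram of Kanazawa (1988, 1992), without modification, goes beyond both kinds of result. Let $D=\{x_1<\cdots<x_N\}$ be the set of observed values, let $T_i=x_{i+1}-x_i$, and let $k<N$. Repeated values are listed once, since a zero spacing adds nothing to the sums below. For indices $1=n_1<\cdots<n_{k+1}=N$, let $\sum_{(j)}$ denote summation over $n_j\le i<n_{j+1}$.

STEP 1. Choose cutpoints $x_{n_1},\dots,x_{n_{k+1}}$ that attain

$$\Lambda_k(D)=\max\sum_{j=1}^k\frac{\big[\sum_{(j)}T_i^{1/2}\big]^2}{\sum_{(j)}T_i}.\tag{1}$$

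STEP 2. Let the histogram vanish outside $[x_1,x_N]$, and on the $j$th cell put

$$\hat f_{k,D}=\frac1{\Lambda_k(D)}\left[\frac{\sum_{(j)}T_i^{1/2}}{\sum_{(j)}T_i}\right]^2.\tag{2}$$

Step 1 is carried out by dynamic programming. Kanazawa (1988) proved convergence for fixed $k$ to the best $k$-cell approximation of $f$, when that is unique. Kanazawa (1992) showed that the best number of cells is of order $n^{1/3}$ when the ranks of the cutpoints are prescribed. Both results assume that all the data come from a smooth density, bounded away from 0 and $\infty$ on a bounded interval.

A rough calculation suggests what happens otherwise. If $m$ points are spread evenly over a cell, the cell contributes about $m$ to (1). If they are spread over a set of dimension $d$, most spacings have relative length about $m^{-1/d}$. The contribution is then about $m^{2-1/d}$ when $d>1/2$, and it stays bounded when $d<1/2$. So the criterion counts points only to the extent that they fill out an interval.

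To make this precise, let $A$ be a finite set and $I$ a bounded open interval of length $|I|$. Let $W_A(I)$ be the sum of the square roots of the lengths of the components of $I\setminus A$. The *effective size* of $A$ is

$$\Gamma_k(A)=\sup\sum_j\frac{W_A(I_j)^2}{|I_j|},\tag{3}$$

where the supremum is over families of at most $k$ disjoint intervals. It increases with $A$. The Cauchy–Schwarz inequality gives $\Gamma_k(A)\le\#A+k$, but $\Gamma_k(A)$ can be far smaller.

We need one condition on sets and one on distributions. The first concerns a set $K\subset\mathbb R$ and constants $M\ge1$, $0<d\le1$.

**A1.** Whenever an interval $[a,b)$ is divided into $q$ equal half-open bins, at most $Mq^d$ of the bins meet $K$.

The *Assouad dimension* $\dim_AK$ is the infimum of the $d$ for which A1 holds with some $M$ [see Fraser (2020)].

A *$(k,n)$-grid* consists of at most $k$ disjoint intervals $[a_j,b_j)$, each divided into equal half-open bins, with at most $n$ bins in all. For a finite measure $\sigma$ put

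$$\Phi_{n,k}(\sigma)=\sup_{(k,n)\text{-grids}}\ \sum_{\text{bins }B}\min\{\sigma(B),1/n\}.\tag{4}$$

This measures how much of $\sigma$ looks like a histogram on $k$ intervals at the resolution of $n$ observations. The second condition concerns $\sigma$ and a sequence $k_n$.

**B1.** $\Phi_{n,k_n}(\sigma)\to0$.

EXAMPLE 1.1. For $0<d<1$, start from $[0,1]$ and repeatedly replace each interval by its two end subintervals of relative length $2^{-1/d}$. The resulting Cantor set has Assouad dimension $d$ and satisfies A1 with this $d$. The *Cantor distribution* $\sigma_d$ gives mass $2^{-p}$ to each interval of the $p$th generation. Finite sets and geometric sequences have Assouad dimension 0, while the integers have Assouad dimension 1.

EXAMPLE 1.2. By Lemma A.3, B1 holds in each of the following cases.

(i) $k_n/n\to0$, and $\sigma$ is carried by countably many Borel sets of Assouad dimension less than 1. This covers all discrete and all Cantor distributions.

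(ii) $k_n\le n^{1-\delta}$ for some $\delta>0$, and $\lim_{r\to0}\log\sigma([x-r,x+r])/\log r$ exists and lies in $(0,1)$ for $\sigma$-almost every $x$. This covers the law of a number whose binary digits are tosses of a biased coin, whose support is all of $[0,1]$.

EXAMPLE 1.3. For every sequence $k_n\to\infty$, some singular distribution violates B1. Let the binary digits of a number be fair and independent, except that those in places $j_1<j_2<\cdots$ are 0. The dyadic intervals of generation $j_{r+1}-1$ that carry mass number $n=2^{j_{r+1}-1-r}$, and each has mass $1/n$. They form a $(2^{j_r},n)$-grid. If $j_{r+1}$ is chosen large enough, then $k_n\ge2^{j_r}$ and $\Phi_{n,k_n}=1$.

In Section 2 we state that outliers cost at most their effective size, that the critical dimension is exactly $1/2$, and that B1 characterizes convergence to the absolutely continuous part. Section 3 and the Appendix contain the proofs.

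Several ingredients have a history. Sums of edge lengths that ignore the singular part of a distribution appear in Beardwood, Halton and Hammersley (1959) and Steele (1988). Besicovitch and Taylor (1954) related dimension to sums of powers of gaps. Lemma A.2 is essentially the one-dimensional case of the known relation between Assouad dimension and integrals of the distance function [Lehrbäck and Tuominen (2013), Dyda et al. (2019)].

## 2. Outliers and singular components.

Let $\mathscr S(k)$ be the class of step functions with bounded support and at most $k+1$ jumps. Let $\mathscr L(k)$ be the class of densities in $\mathscr S(k)$, that is, of histograms with at most $k$ cells. Put

$$b_k(f)=\inf_{g\in\mathscr L(k)}\mathrm{HD}(g,f).$$

For every density, $b_k(f)\to0$ as $k\to\infty$. The letter $C$ denotes absolute constants. The results hold for any measurable choice of the maximizer in Step 1.

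THEOREM 1. *Let $X$ be a set of $n$ independent observations from any density $f$ on $\mathbb R$. Let $3\le k<n$ and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all finite sets $A$,*

$$\mathrm{HD}(\hat f_{k,X\cup A},f)\le C\left[b_{k-2}(f)+\frac{k\log(en/k)+\Gamma_k(A)+t}{n}\right].\tag{5}$$

*The same bound holds for $\big[\{4\Lambda_k(X\cup A)/(\pi n)\}^{1/2}-1\big]^2$.*

The set $A$ may be chosen after seeing $X$, and the histogram is not told $n$. Replacing $\Gamma_k(A)$ by $\#A+k$ gives the form of bound known for $\rho$-estimators. Taking $A$ empty gives consistency for every density when $k\to\infty$ and $k/n\to0$. The next result shows what is gained by keeping $\Gamma_k(A)$.

THEOREM 2. *Let $K\subset\mathbb R$.*

(a) *If $\dim_AK<1/2$, so that A1 holds with some $M$ and some $d<1/2$, then*

$$\Gamma_k(A)\le 9M^2k/(1-2d)^2$$

*for every finite $A\subset K$. Hence (5) holds for all these sets without the term $\Gamma_k(A)$, with a constant depending only on $M$ and $d$.*

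(b) *If $\dim_AK\ge1/2$, then for every $k\ge3$, every finite set $X$ with more than $k$ points and every density $f$, there are finite sets $A_r\subset K$ with*

$$\mathrm{HD}(\hat f_{k,X\cup A_r},f)\to2.$$

Thus adding $e^n$ points from an unknown Cantor set of dimension $0.49$ leaves the order of the bound unchanged. Points from a Cantor set of dimension $1/2$ can destroy the estimate. The threshold is a property of this histogram, and we do not claim that it limits all estimators.

We now take $n$ independent observations from

$$\mu(dx)=\theta f(x)\,dx+(1-\theta)\sigma(dx),\qquad0<\theta<1,$$

where $f$ is a density and $\sigma$ is a singular distribution. Let $\hat f$ and $\Lambda$ be computed from the whole sample. If it has at most $k$ distinct values, let $\hat f$ be any density and $\Lambda=0$.

THEOREM 3. (a) *If $3\le k\le\theta n/4$, then*

$$E\,\mathrm{HD}(\hat f,f)\le C\left[b_{k-2}(f)+\frac{k}{\theta n}\log\frac{en}k+\frac{\Phi_{n,k}(\sigma)}\theta\right].\tag{6}$$

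(b) *Let $k=k_n\to\infty$ and $k_n/n\to0$. Then $\mathrm{HD}(\hat f,f)\to0$ in probability if and only if B1 holds. In that case $4\Lambda/(\pi n)\to\theta$ in probability.*

Under B1, therefore, Step 2 recovers the shape of the absolutely continuous part and Step 1 recovers its mass, however small that mass is. The dimension $1/2$ reappears in the rate of convergence.

THEOREM 4. *Let $\sigma=\sigma_d$. Let $f^{1/2}$ be Lipschitz on a compact interval and zero outside it, and let $k\asymp n^{1/3}$. Then*

$$E\,\mathrm{HD}(\hat f,f)=O(n^{-2/3}\log n)\quad\text{if }0<d<1/2,$$

$$E\,\mathrm{HD}(\hat f,f)\asymp n^{-2(1-d)/(3d)}\quad\text{if }1/2<d<1.$$

The theorems follow from four propositions, which treat Steps 1 and 2 as a least squares fit. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. For a finite set $D$, let $w_D=T_i^{-1/2}$ on $(x_i,x_{i+1})$ and $w_D=0$ elsewhere.

The projection of $w_D$ on the step functions of a partition takes the values $\sum_{(j)}T_i^{1/2}/\sum_{(j)}T_i$. Its squared norm is the sum in (1). So Step 1 selects the projection $\hat s$ that is nearest to $w_D$, and

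$$\Lambda_k(D)=\|\hat s\|^2,\qquad \hat f_{k,D}^{1/2}=\hat s/\|\hat s\|.$$

We control $\hat s$ through the seminorms

$$\|g\|_k^2=\sup\sum_j\frac1{|I_j|}\Big(\int_{I_j}g\Big)^2,$$

where the supremum is as in (3).

PROPOSITION 1. *Let $3\le k<\#D$ and $w=w_D$.*

(a) *If $s\in\mathscr S(k-2)$, then $\|w-\hat s\|\le\|w-s\|$ and $\|\hat s-s\|\le2\|w-s\|_{2k}$.*

(b) *If $k\ge8$ and $s\in\mathscr S(\lfloor k/2\rfloor)$, then $\|w-s\|_{2k}\le64\|\hat s-s\|$.*

The next two propositions bound the effects of sampling and of outliers. Put $\kappa=\pi^{1/2}/2$.

PROPOSITION 2. *Let $X$ be as in Theorem 1 and $1\le k\le n$. There is a random variable $\Delta$ such that $\Pr\{\Delta>C[k\log(en/k)+t]\}\le e^{-t}$ for all $t>0$ and, almost surely, for all $g\in\mathscr L(k)$,*

$$\|w_X-\kappa\sqrt{ng}\|_{2k}\le3\sqrt{n\,\mathrm{HD}(g,f)}+\sqrt\Delta.$$

PROPOSITION 3. *For finite sets $X$ and $A$, the function $v=w_{X\cup A}-w_X$ is nonnegative almost everywhere, and $\int_Iv\le\sqrt2\,W_A(I)$ for every bounded open interval $I$. Consequently $\|v\|_{2k}^2\le4\Gamma_k(A)$.*

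The last proposition connects these quantities with B1.

PROPOSITION 4. *In a sample of size $n$ from $\mu$, let $A$ be the set of values drawn from $\sigma$. For $1\le k\le n$,*

(a) $E\,\Gamma_k(A)\le C[n\Phi_{n,k}(\sigma)+k\log(en/k)]$;

(b) $n^{-1/2}E\|w_A\|_k\ge(1-\theta)\Phi_{n,k}(\sigma)/8-k/n$.

## 3. Proofs.

We first record some elementary facts. The seminorms satisfy $\|g\|_k\le\|g\|$ and $\|g\|_{jk}^2\le j\|g\|_k^2$, and they are monotone on nonnegative functions. For $s\in\mathscr S(k)$ we have $|\langle g,s\rangle|\le\|g\|_k\|s\|$.

The function $w_D$ increases almost everywhere with $D$. Each spacing contributes 1 to $\|w_D\|^2$. Hence $\|w_D\|^2\le\#D$, and if $V$ is a union of $r$ disjoint intervals, bounded or not,

$$\int_Vw_D^2\le\#(D\cap V)+r.\tag{7}$$

The integral of $w_D$ over a component of $I\setminus D$ is at most the square root of its length. Equality holds except possibly for the first and last components. Thus

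$$\int_Iw_D\le W_D(I)\le\int_Iw_D+\sqrt{2|I|}.\tag{8}$$

Finally, nonzero vectors in a normed space satisfy

$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|b\|}.\tag{9}$$

PROOF OF PROPOSITION 1. (a) Set $s$ equal to zero outside $[x_1,x_N]$. On each spacing, replace $s$ by whichever of its values on that spacing is nearest to $w$. Neither change increases $\|w-s\|$.

The resulting function has at most $k-1$ jumps in $(x_1,x_N)$, all at points of $D$. It is therefore constant on the cells of a partition allowed in Step 1. This proves $\|w-\hat s\|\le\|w-s\|$.

For the original $s$ we have $\hat s-s\in\mathscr S(2k)$, so

$$\begin{aligned}\|w-s\|^2-\|w-\hat s\|^2&=2\langle w-s,\hat s-s\rangle-\|\hat s-s\|^2\\&\le2\|w-s\|_{2k}\|\hat s-s\|-\|\hat s-s\|^2.\end{aligned}\tag{10}$$

The left side is nonnegative, which gives the second assertion.

(b) Put $j=\lfloor k/8\rfloor\ge k/16$. Let $P$ be the projection on the indicators of at most $j$ disjoint intervals. Then $s+P(w-s)$ has at most $3k/4+1\le k-1$ jumps. By (a),

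$$\|w-\hat s\|^2\le\|w-s\|^2-\|P(w-s)\|^2.$$

Taking the supremum over $P$ shows that the left side of (10) is at least $\|w-s\|_j^2\ge\|w-s\|_{2k}^2/32$. The assertion follows. □

PROOF OF PROPOSITION 2. Let $F$ be the distribution function of $f$, so that $U=F(X)$ is a uniform sample. Almost surely $U$ avoids the countably many values that $F$ takes on intervals of constancy. For an open interval $J\subset(0,1)$, with $p=|J|$ and $m=1+\#(U\cap J)$, put

$$R(J)=\sqrt2+2\big|\sqrt m-\sqrt{np}\big|+\big|W_U(J)/\sqrt p-\kappa\sqrt{np}\big|.$$

Let $\Delta=4k+\sup\sum_jR(J_j)^2$, where the supremum is over at most $4k$ disjoint intervals. Lemma A.1 gives the tail bound.

Take at most $2k$ disjoint open intervals and split them at the jumps of $g$. This leaves at most $4k$ intervals and, by the Cauchy–Schwarz inequality, does not decrease the sum defining the seminorm. Let $I$ be one of them. Let $\gamma$ be the value of $\sqrt g$ on $I$, and put

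$$p=\int_If,\qquad\delta^2=\int_I(\sqrt f-\gamma)^2,\qquad z=|I|^{-1/2}\Big|\int_I(w_X-\kappa\sqrt n\,\gamma)\Big|.$$

If $p=0$, then $I$ contains no observation, and $z\le1+\sqrt n\,\delta$.

Suppose $p>0$, and let $J$ be the interior of $F(I)$. The set $I\setminus X$ has $m=1+\#(U\cap J)$ components. Let $a\in\mathbb R^m$ list the square roots of their lengths, and let $b\in\mathbb R^m$ list the square roots of their probabilities. Then

$$\|a\|^2=|I|,\qquad\|b\|^2=p,\qquad\sum a_i=W_X(I),\qquad\sum b_i=W_U(J).$$

The triangle inequality in $L^2$ of each component gives $\|\gamma a-b\|\le\delta$. In particular $|\gamma\sqrt{|I|}-\sqrt p|\le\delta$.

By (9), the unit vectors in the directions of $a$ and $b$ differ by at most $2\min(1,\delta/\sqrt p)$. This is also true when $\gamma=0$, because then $\delta=\sqrt p$. Therefore

$$\left|\frac{W_X(I)}{\sqrt{|I|}}-\frac{W_U(J)}{\sqrt p}\right|\le2\sqrt m\,\min\Big(1,\frac\delta{\sqrt p}\Big)\le2\sqrt n\,\delta+2\big|\sqrt m-\sqrt{np}\big|.$$

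Together with (8), these bounds give $z\le3\sqrt n\,\delta+R(J)$. The intervals $J$ are disjoint, and the numbers $\delta^2$ sum to at most $\mathrm{HD}(g,f)$. Minkowski's inequality completes the proof. □

PROOF OF PROPOSITION 3. Monotonicity of $w_D$ gives $v\ge0$. Let $G$ be a component of $I\setminus A$. Every component of $G\setminus X$ except the first and last is a spacing of both $X$ and $X\cup A$, and $v$ vanishes on it. The first and last contribute at most $\sqrt{2|G|}$ in all to $\int w_{X\cup A}$. Summing over $G$ gives the bound on $\int_Iv$. Hence $\|v\|_{2k}^2\le2\|v\|_k^2\le4\Gamma_k(A)$. □

PROOF OF PROPOSITION 4. Write $\Phi=\Phi_{n,k}(\sigma)$, and call a bin *occupied* if it meets $A$.

(a) By monotonicity we may enlarge $A$ to a sample of size $n$ from $\sigma$. Let $\sigma_n$ be its empirical measure. By continuity we may use only rational endpoints in (3).

Suppose $I$ contains $a\ge1$ points of $A$. Divide it into $a$ equal bins, of which $o$ meet $A\cap I$. Additional cuts at the ends of these $o$ bins do not decrease $W_A(I)$. Inside these bins there are then at most $2a$ pieces, of total length $o|I|/a$. Outside them there are at most $2o$ pieces. Thus $W_A(I)\le2\sqrt{2o|I|}$.

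An interval without points of $A$ contributes 1 to (3). Therefore

$$\Gamma_k(A)\le k+8O,$$

where $O$ is the largest number of occupied bins in a $(k,n)$-grid with rational endpoints.

Given a grid, call a point $x$ in a bin of width $h$ *light* if $\sigma([x-h,x+h])<1/n$. Let $Z$ be the set of light points. A bin that meets $Z$ has mass less than $1/n$, so $\sigma(Z)\le\Phi$.

Now consider a bin that contains a point which is not light, and that is neither first nor last in its interval. This bin and its two neighbors contribute at least $1/n$ to the sum in (4). There are thus at most $3n\Phi$ such bins, and

$$O\le3n\Phi+2k+\sup_Zn\sigma_n(Z).$$

We count the subsets that the sets $Z$ pick out from $2n$ given points. The intervals of a grid cut out runs of consecutive points in at most $\binom{2n+2k}{2k}$ ways. In a run of $m$ points, the set of light points shrinks as $h$ grows, so it has at most $m+1$ possible values. The number of subsets is therefore at most

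$$\mathbb S=\binom{2n+2k}{2k}(1+2n/k)^k,\qquad\log\mathbb S\le Ck\log(en/k).$$

We apply the relative deviation inequality of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For a countable class that picks out at most $\mathbb S$ subsets from any $2n$ points, it states that with probability at least $1-e^{-t}$ every set in the class satisfies

$$\sigma_n(Z)-\sigma(Z)\le2\{\sigma_n(Z)(\log4\mathbb S+t)/n\}^{1/2}.$$

This implies $n\sigma_n(Z)\le2n\Phi+4(\log4\mathbb S+t)$. Integration over $t$ proves (a).

(b) Fix a grid for which the sum in (4) is at least $\Phi/2$. A bin $B$ is occupied with probability

$$1-\{1-(1-\theta)\sigma(B)\}^n\ge\tfrac12(1-\theta)\,n\min\{\sigma(B),1/n\}.$$

So the expected number of occupied bins is at least $(1-\theta)n\Phi/4$.

Suppose the $j$th interval $I_j$ has $q_j$ bins, of which $o_j$ are occupied. Choose a point of $A$ in every second occupied bin. The chosen points form at least $o_j/2-1$ spacings, each of length at least $|I_j|/q_j$. By monotonicity of $w_D$,

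$$\sum_j(o_j/2-1)\le\sum_j\Big(\frac{q_j}{|I_j|}\Big)^{1/2}\int_{I_j}w_A\le\sqrt n\,\|w_A\|_k.$$

Taking expectations proves (b). □

PROOF OF THEOREM 1. Let $g\in\mathscr L(k-2)$ and $D=X\cup A$. Propositions 1(a), 2 and 3 give

$$\|\hat s-\kappa\sqrt{ng}\|\le6\sqrt{n\,\mathrm{HD}(g,f)}+2\sqrt\Delta+4\sqrt{\Gamma_k(A)}.$$

The variable $\Delta$ depends on neither $g$ nor $A$. After we take the infimum over $g$, its tail bound shows that $\|\hat s/(\kappa\sqrt n)-\sqrt f\|^2$ is at most the right side of (5), with the required probability. The first assertion follows from (9), and the second from the triangle inequality. □

PROOF OF THEOREM 2. Part (a) follows from Lemma A.2(a). For (b), put

$$\psi(I)=\sup\{W_A(I)/\sqrt{|I|}:A\subset K\text{ finite}\}.$$

By Lemma A.2(b), $\sup_I\psi(I)=\infty$. If $I$ is divided into $q$ equal parts, then $\psi(I)$ is at most $\sqrt q$ times the largest value of $\psi$ on a part. So one of the following holds.

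(i) For every $\varepsilon>0$, the supremum of $\psi$ over intervals of length at most $\varepsilon$ is infinite.

(ii) For every $L$, $\psi$ is bounded on intervals of length at most $L$.

Choose intervals $I_r$ and finite sets $A_r\subset K\cap I_r$ with $W_{A_r}(I_r)/\sqrt{|I_r|}\to\infty$. In case (i), arrange also that $|I_r|\to0$. Put $n=\#X$, $w=w_{X\cup A_r}$ and $\lambda_r=\|\hat s\|$. Apply Proposition 1(a) to the projection of $w$ on the indicator of $I_r$. With (8), this gives

$$\lambda_r\ge|I_r|^{-1/2}\int_{I_r}w\to\infty.$$

Summing over the $k$ cells $J$ of the histogram, we have

$$\int(\hat f_{k,X\cup A_r}f)^{1/2}=\sum_J\alpha_J\beta_J,\qquad\alpha_J=\frac{\int_Jw}{\lambda_r\sqrt{|J|}},\qquad\beta_J=\frac{\int_J\sqrt f}{\sqrt{|J|}}.$$

Both $\alpha_J$ and $\beta_J$ lie in $[0,1]$. We must show that the sum tends to zero.

As $|J|\to0$ or $|J|\to\infty$, $\beta_J$ tends to zero uniformly in the position of $J$. This is clear if $\sqrt f$ is bounded and has bounded support, and it follows in general by approximation in $L^2$. It therefore suffices to show, for each $L$, that $\alpha_J\to0$ uniformly over $1/L\le|J|\le L$.

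In case (i), (7) shows that the integral of $w^2$ outside $I_r$ is at most $n+2$. Hence

$$\alpha_J\le\sqrt{L|I_r|}+\sqrt{n+2}/\lambda_r\to0.$$

In case (ii), Proposition 3 gives $\alpha_J\le\{\sqrt n+\sqrt2\,\psi(J)\}/\lambda_r\to0$. □

PROOF OF THEOREM 3. Let $X$ and $A$ be the sets of values drawn from $f$ and from $\sigma$, and let $\nu=\#X$. Given $\nu$, the set $X$ is a sample from $f$. By Chebyshev's inequality, $\Pr\{\nu<\theta n/2\}\le4/(\theta n)$. Apply Theorem 1 when $\nu\ge\theta n/2$ and integrate over $t$. We obtain

$$E\,\mathrm{HD}(\hat f,f)\le C\left[b_{k-2}(f)+\frac{k\log(en/k)+E\,\Gamma_k(A)}{\theta n}\right].\tag{11}$$

Proposition 4(a) now gives (6), and with it the sufficiency of B1. Under B1, the second assertion of Theorem 1 gives $4\Lambda/(\pi\nu)\to1$ in probability. Since $\nu/n\to\theta$, the statement about $\Lambda$ follows.

For necessity we first derive a reverse inequality, valid whenever $k\to\infty$ and $k/n\to0$. From here on, $C'$ and $c'$ are positive constants that do not depend on $n$, and $n$ is large. Put

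$$h=\mathrm{HD}(\hat f,f)^{1/2},\qquad v=w_{X\cup A}-w_X,\qquad\varepsilon_n^2=b_{\lfloor k/2\rfloor}(f)+\frac kn\log\frac{en}k.$$

Choose $g\in\mathscr L(\lfloor k/2\rfloor)$ with $\mathrm{HD}(g,f)\le\varepsilon_n^2$.

On the event $\nu>k$, let $\lambda=\|\hat s\|\le\sqrt n$ and $\beta=\lambda-\kappa\sqrt\nu$. Proposition 1(b) with $s=\lambda\sqrt g$ gives

$$\|w_{X\cup A}-\lambda\sqrt g\|_{2k}\le64\sqrt n\,(h+\varepsilon_n).$$

Subtract $w_X-\kappa\sqrt{\nu g}$, which Proposition 2 controls, and replace $\beta\sqrt g$ by $\beta\sqrt f$ at a cost of at most $\sqrt n\,\varepsilon_n$. On the event $\nu\le k$, which has probability $O(1/n)$, put $\beta=0$ and use $\|v\|\le\sqrt n$. Altogether,

$$E\|v-\beta\sqrt f\|_k\le C'\sqrt n\,(Eh+\varepsilon_n).$$

Fix a bounded open interval $I_0$ with $\int_{I_0}\sqrt f>0$. By Proposition 3,

$$|\beta|\int_{I_0}\sqrt f\le\sqrt2\,W_A(I_0)+\sqrt{|I_0|}\,\|v-\beta\sqrt f\|_k.$$

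Since $\|v\|_k\le\|v-\beta\sqrt f\|_k+|\beta|$, we conclude that

$$E\|v\|_k\le C'\big[\sqrt n\,(Eh+\varepsilon_n)+E\,W_A(I_0)\big].\tag{12}$$

Now suppose that $h\to0$ in probability, so that $Eh\to0$. Let $\eta>0$. As $\sigma$ is singular, there is a union $V$ of finitely many disjoint open intervals, say $r$, with

$$|V|\le\eta,\qquad\int_Vf\le\eta,\qquad\sigma(V^c)\le\eta.$$

By (7), both $E\|w_X1_V\|^2$ and $E\|w_A1_{V^c}\|^2$ are at most $\eta n+r+1$. By (8),

$$W_A(I_0)\le\sqrt{\eta n}+\sqrt{|I_0|}\,\big(\|w_A1_{V^c}\|+\sqrt2\big).$$

Since $\eta$ is arbitrary, $E\,W_A(I_0)=o(\sqrt n)$. So (12) gives $E\|v\|_k=o(\sqrt n)$. Finally, almost everywhere,

$$0\le w_A\le v+w_X1_V+w_A1_{V^c}.$$

Hence $\limsup n^{-1/2}E\|w_A\|_k\le2\sqrt\eta$ for every $\eta$. Proposition 4(b) yields B1. □

PROOF OF THEOREM 4. Cells of equal width show that $b_k(f)=O(k^{-2})$. For $d<1/2$ the result follows from (11) and Theorem 2(a).

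Let $d>1/2$. Lemma A.2(a) and Hölder's inequality give

$$\Gamma_k(A)\le C'k(1+n/k)^{2-1/d}.$$

So (11) bounds the risk by $C'(k/n)^{1/d-1}$, which is of the stated order.

For the lower bound, choose $I_0$ in (12) disjoint from the Cantor set. This is possible because that set is closed and has measure zero. Then $W_A(I_0)=\sqrt{|I_0|}$.

Let $V_p$ be the union of the $2^p$ intervals of generation $p$, so that $|V_p|=2^{p(1-1/d)}$. Choose $p$ and $q$ with $2^p\le k<2^{p+1}$ and $2^q\le n<2^{q+1}$. Since $v\ge0$ and $V_q\subset V_p$,

$$\sqrt{|V_p|}\,\|v\|_k\ge\int_{V_q}v\ge\int_{V_q}w_A-\int_{V_q}w_X.$$

Each observation belongs to $A$ and falls in a given interval of generation $q+1$ with probability at least $(1-\theta)/(2n)$. So, with probability at least $c'$, both children of a given interval $B$ of generation $q$ meet $A$. In that case $B$ contains a spacing of $A$ of length at least $(1-2^{1-1/d})|B|$. Hence

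$$E\int_{V_q}w_A\ge c'\,2^{q(1-1/(2d))}\ge c'\sqrt{n|V_q|/2}.$$

On the other hand, the Cauchy–Schwarz inequality and (7), applied to $V_p$, give

$$E\int_{V_q}w_X\le\sqrt{|V_q|}\Big(n\int_{V_p}f+k\Big)^{1/2}=o\big(\sqrt{n|V_q|}\big).$$

Thus $E\|v\|_k\ge c'\sqrt n\,(k/n)^{(1/d-1)/2}$. As $1/d-1<1$, we have

$$\varepsilon_n^2=O(n^{-2/3}\log n)=o\big((k/n)^{1/d-1}\big).$$

So (12) gives $Eh\ge c'(k/n)^{(1/d-1)/2}$, and $Eh^2\ge(Eh)^2$ completes the proof. □

## APPENDIX

LEMMA A.1. *Let $U$ be a uniform sample of size $n$, let $1\le k\le n$, and define $R(J)$ as in the proof of Proposition 2. With probability at least $1-e^{-t}$, every family of at most $4k$ disjoint open intervals in $(0,1)$ satisfies*

$$\sum_jR(J_j)^2\le C[k\log(en/k)+t].$$

PROOF. Write the $n+1$ uniform spacings as $e_i/S$, where $e_0,\dots,e_n$ are independent standard exponentials with sum $S$. For a block $B$ of $b\ge1$ consecutive indices, put

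$$S_B=\sum_Be_i,\qquad\rho_B=\sum_B\sqrt{e_i},\qquad Q_B=(\sqrt{S_B}-\sqrt b)^2+\frac{(\rho_B-\kappa b)^2}b.$$

Represent $e_i$ as half the squared length of a standard normal vector in the plane. Then $\sqrt{S_B}$ and $\rho_B/\sqrt b$ are 1-Lipschitz functions of a standard normal vector. The second has mean $\kappa\sqrt b$. The first has second moment $b$ and variance at most 1, so its mean is within 1 of $\sqrt b$. Gaussian concentration gives $E\exp(Q_B/C_0)\le2$ for an absolute constant $C_0$.

Disjoint blocks are independent. The number of families of at most $8k$ disjoint blocks is at most

$$\binom{n+1+16k}{16k}\le(2en/k)^{16k}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ all these families satisfy

$$\sum_BQ_B\le C[k\log(en/k)+t].\tag{13}$$

We work on this event. Since $\rho_B\le\sqrt{bS_B}$, we have $|\rho_B/\sqrt{S_B}-\rho_B/\sqrt b|\le|\sqrt{S_B}-\sqrt b|$. Therefore

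$$|\rho_B-\kappa S_B|/\sqrt{S_B}\le3\sqrt{Q_B}.$$

Given $J$, let $B$ index the spacings contained in it. If there are none, put $b=S_B=\rho_B=Q_B=0$. At most two other spacings meet $J$, in lengths $\tau_1/S$ and $\tau_2/S$. With $\tau=\tau_1+\tau_2$, we have $Sp=S_B+\tau$ and $b\le m\le b+2$. Hence

$$|\sqrt m-\sqrt{Sp}|\le\sqrt2+\sqrt{Q_B}+\sqrt\tau$$

and

$$\left|\frac{W_U(J)}{\sqrt p}-\kappa\sqrt{Sp}\right|=\frac{|\rho_B-\kappa S_B+\sqrt{\tau_1}+\sqrt{\tau_2}-\kappa\tau|}{\sqrt{S_B+\tau}}\le3\sqrt{Q_B}+\sqrt2+\sqrt\tau.$$

It follows that

$$R(J)^2\le C\big[1+Q_B+\tau+p(\sqrt S-\sqrt n)^2\big].$$

Now sum over the family. The blocks $B$ are disjoint. The numbers $\tau$ add up to at most a sum of $8k$ or fewer distinct $e_i$, and $e_i\le2+2Q_{\{i\}}$. The lengths $p$ add up to at most 1, and $(\sqrt S-\sqrt n)^2\le2+2Q_{\{0,\dots,n\}}$. Three applications of (13) finish the proof. □

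LEMMA A.2. (a) *Let $K$ satisfy A1, let $A\subset K$ be finite, and put $m=1+\#(A\cap I)$. Then*

$$\frac{W_A(I)}{\sqrt{|I|}}\le\begin{cases}3M/(1-2d),&d<1/2,\\ \{1+3M/(2d-1)\}\,m^{1-1/(2d)},&d>1/2.\end{cases}$$

(b) *If $W_A(I)\le\Psi\sqrt{|I|}$ for some finite $\Psi$, all bounded open intervals $I$ and all finite $A\subset K$, then $\dim_AK<1/2$.*

PROOF. (a) Let $0<y<1$, and divide $I$, with its left endpoint included, into $\lceil1/y\rceil$ equal bins. The components of $I\setminus A$ longer than $y|I|$ have their left endpoints in different bins. All but at most one of these endpoints lie in $K$. So there are at most $1+M(2/y)^d\le3My^{-d}$ such components, and

$$\frac{W_A(I)}{\sqrt{|I|}}\le\int_0^1\min(m,3My^{-d})\frac{dy}{2\sqrt y}.$$

For $d<1/2$, use the second term of the minimum. For $d>1/2$, split the integral at $y=m^{-1/d}$.

(b) Let $I$ be a half-open interval. By scaling we may assume $|I|=1$. Let $N_j$ be the number of its $2^j$ equal bins that meet $K$.

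Fix $l$, and let $A$ contain one point of $K$ from each bin of generation $l$ that meets $K$. For $j\le l$, every point of a bin counted by $N_j$ is within $2^{-j}$ of $A$. Summing a geometric series at each point gives

$$\sum_{j\le l}N_j2^{-j/2}\le4\int_I\operatorname{dist}(x,A)^{-1/2}\,dx\le12\Psi,$$

because the integral over a component $G$ of $I\setminus A$ is at most $2\sqrt{2|G|}$.

Put $L=12\Psi\ge12$ and $r_j=\sum_{i\ge j}N_i2^{-i/2}$. We have shown that $r_0\le L$. The same bound, applied inside each of the $N_j$ bins, gives

$$r_j\le LN_j2^{-j/2}=L(r_j-r_{j+1}).$$

Thus $r_j\le L(1-1/L)^j$. It follows that $N_j\le L2^{jd}$, where $d=\frac12+\log_2(1-1/L)\in(0,\frac12)$.

If $2^j\le q<2^{j+1}$, each bin of generation $j$ meets at most three of the $q$ equal bins of $I$. So A1 holds with this $d$ and $M=3L$. □

LEMMA A.3. *B1 holds in both cases of Example 1.2.*

PROOF. The functional $\Phi_{n,k}$ is subadditive and is bounded by the total mass. It therefore suffices to cover $\sigma$-almost all points by countably many Borel sets, and to prove B1 for the restriction of $\sigma$ to each set. Let $q_j$ be the number of bins in the $j$th interval of a grid.

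(i) For a measure carried by a set satisfying A1 with $d<1$, the sum in (4) is at most

$$n^{-1}\sum_jMq_j^d\le M(k/n)^{1-d}\to0.$$

(ii) Use the sets

$$Y=\{x:L^{-1}r^b\le\sigma([x-r,x+r])\le Lr^a\text{ for all }0<r\le1\},$$

where $L$ is a positive integer and $0<a<b<1$ are rationals with $(b-a)/a<\delta(1-b)$.

Let $I$ be an interval of the grid with $q$ bins, of which $o\ge1$ meet $Y$, and put $l=\min(|I|,1)$. Choose a point of $Y$ in each of these bins. The closed intervals of radius $l/q$ about the chosen points cover no point more than three times, and their union has mass at most $2Ll^a$. Hence

$$o\le6L^2q^bl^{a-b}.$$

If $l^a<1/n$, then $\sigma(Y\cap I)\le L/n$. Otherwise $l^{a-b}\le n^{(b-a)/a}$. Summing over the intervals of the grid gives

$$\Phi_{n,k}(\sigma|_Y)\le Lk/n+6L^2n^{(b-a)/a}(k/n)^{1-b},$$

which tends to zero when $k\le n^{1-\delta}$. □
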